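# Infinitely Many Phase Transitions in the Stochastic Gradient Training of Tempered Variational Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mean-field variational inference can ignore the data when the width $M$ of a network is large. A common remedy multiplies the Kullback-Leibler (KL) term of the objective by a temperature $T=\tau/M^c$. For linear networks, Zhang and Randrianarisoa (2026) proved that the global minimizer has two phase transitions, at $c=1/2$ and $c=1$, and asked whether gradient-based training behaves in the same way. We show that for nonlinear networks it does not. We determine the limiting predictive distribution of Bayes by Backprop, started from a small random initialization, for single-hidden-layer networks with any Lipschitz activation and any fixed dataset. If $1-1/p<c<1-1/(p+1)$, then for a number of iterations exponential in a power of $M$, the predictive covariance is that of the prior and the predictive mean is the least-squares fit in an explicit space of features of order $p$. For tanh and ReLU networks on binary inputs this is polynomial regression, and each of $c=1/2,2/3,3/4,\ldots$ is a transition for one of these activations and some dataset. The global minimizers of the same networks interpolate the data throughout $1/2<c<1$. In particular, prior dominance survives in training at exponents arbitrarily close to $1$.

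## 1 Introduction

A variational Bayesian neural network (BNN) is defined by an optimization problem, but its predictions come from an algorithm. The standard one is Bayes by Backprop (Blundell et al., 2015), which samples the weights, differentiates the loss through the sample (Kingma and Welling, 2014), and takes a gradient step. The objective is not convex, so a description of its minimizers need not describe the trained network.

**Prior dominance and tempering.** Coker et al. (2022) showed that, for odd activations, the optimal mean-field predictive distribution of a wide BNN tends to the prior. Down-weighting the KL term counteracts this effect in practice (Osawa et al., 2019), and temperatures of order $1/M$ have been recommended (Huix et al., 2022; Harvey et al., 2026). Zhang and Randrianarisoa (2026) analyzed all schedules $T=\tau/M^c$ for shallow linear networks. The optimal mean equals the least-squares prediction once $c>1/2$, and the optimal variance keeps its prior value until $c=1$, so the interval $1/2<c<1$ is a single phase. They left open whether gradient-based optimization finds these minimizers and whether it has the same transitions.

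**Training dynamics.** The closest analyses of the algorithm are those of Descours et al. (2023, 2024). They normalize the output by $1/M$ and work on bounded intervals of rescaled time. There, Bayes by Backprop has the same law of large numbers as training with exact Gaussian expectations. We use the normalization $M^{-1/2}$, which keeps the prior nondegenerate, and much longer times. The Monte Carlo noise then shapes the limit at leading order.

Three ideas from outside variational inference inform the proof. Weight decay shrinks the tangent kernel of a wide network (Lewkowycz and Gur-Ari, 2020). Injected noise can balance weight decay and preserve a kernel regime (Chen et al., 2020). Finally, regression with a nearly flat smooth kernel reduces to polynomial regression, because the eigenvalues of the kernel separate according to degree (Driscoll and Fornberg, 2002; Barthelmé et al., 2023). In our problem neither the kernel nor the noise is prescribed. The algorithm generates its own noise, which depends on the state, is correlated across neurons and can be degenerate. We show that this noise creates a nearly flat kernel and maintains it, even when configurations with a much lower objective exist.

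**Question and setting.** We ask which predictive distribution Bayes by Backprop produces under $T=\tau/M^c$, as $M\to\infty$ with the data fixed. We study the discrete algorithm with one weight sample per iteration. The means and variances of both layers are trained, and the step size is constant along the run.

**Contributions.**

1. We identify the limit for every $c\in(0,1)$ outside the sequence $1/2,2/3,3/4,\ldots$ (Theorem 3.1). The mean is the least-squares fit in a finite-dimensional space that depends on $c$ only through $p=\lfloor 1/(1-c)\rfloor$. No assumption is made on the inputs or labels.
2. For $1/2<c<1$, we give an explicit gap between the objective value of the iterates and the global minimum, which persists for $\exp(M^\delta)$ iterations (Corollary 3.1).
3. We compute the phases for linear, tanh and ReLU networks (Corollary 3.2). For linear networks, training reproduces the two phases of Zhang and Randrianarisoa below $c=1$. For a parity of $s$ bits, it returns the prior when $c<s/(s+1)$, although the global minimizer fits the labels when $c>1/2$.

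## 2 Setting

### 2.1 Model and Neural Network Gaussian Process

We use the parameterization of Jacot et al. (2018),

$$f_\theta(x)=\frac1{\sqrt M}\sum_{m=1}^M\psi(\theta_m,x),\qquad \psi(\theta_m,x)=b_m\Phi(a_m,x),\qquad \theta_m=(b_m,a_m)\in\mathbb R^N .$$

All weights have independent standard Gaussian priors, and the observation noise is $\mathcal N(0,\sigma^2)$. We assume that, for each $x$, the function $\Phi(\cdot,x)$ is locally Lipschitz and that it and its gradient grow at most polynomially. An ordinary neuron has $\Phi(a,x)=\varphi(a^\top x/\sqrt d)$ with $\varphi$ Lipschitz.

As $M\to\infty$, the prior tends to the neural network Gaussian process (Neal, 1996), which is centred and has covariance

$$\Omega(x,x')=\mathbb E\,\Phi(a,x)\Phi(a,x').$$

The data $(x_i,y_i)_{i\le n}$ are fixed. A function of $x$ written without that argument denotes the vector of its values at the training inputs. Thus $\psi(\theta_m)\in\mathbb R^n$ and $\Omega\in\mathbb R^{n\times n}$.

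### 2.2 Mean-Field Variational Inference

Neuron $m$ has a variational parameter $\omega_m=(\mu_m,\rho_m)\in\mathbb R^{2N}$, and its weights are

$$\theta_m=\mu_m+e^{\rho_m/\sqrt2}\odot\xi_m,\qquad \xi_m\sim\mathcal N(0,I_N),\tag{2.1}$$

independently over $m$. The prior is $\omega=0$. The factor $1/\sqrt2$ makes the Fisher information at the prior equal to the identity, so the divergence of one neuron from its prior satisfies $\nabla\mathrm{KL}(\omega)=\omega+O(|\omega|^2)$. For $\boldsymbol\omega=(\omega_m)_{m\le M}$, the tempered objective is

$$\mathcal F_T(\boldsymbol\omega)=T\sum_{m=1}^M\mathrm{KL}(\omega_m)+\frac1{2\sigma^2}\,\mathbb E_{\boldsymbol\omega}|y-f_\theta|^2 .$$

The mean output of a neuron and the predictive mean are

$$g(\omega,x)=\mathbb E_\omega\psi(\theta,x)=\mu_b\,\mathbb E_\omega\Phi(a,x),\qquad \bar f(\boldsymbol\omega,x)=\frac1{\sqrt M}\sum_{m=1}^Mg(\omega_m,x).$$

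As a Gaussian expectation, $g$ is smooth in $\omega$ even when $\Phi$ is not.

### 2.3 Features of Order $p$

Define

$$\mathcal V_p=\operatorname{span}\{x\mapsto\partial_\omega^{\mathbf i}g(0,x):|\mathbf i|\le p\}.$$

These spaces increase with $p$ and do not depend on the width or the data. We have $\mathcal V_0=\{0\}$. The space $\mathcal V_1$ is spanned by $x\mapsto\mathbb E\,\Phi(a,x)$, which vanishes for odd activations. Since $g$ is $\mu_b$ times a function of $2N-2$ variables,

$$\dim\mathcal V_p\le\binom{2N+p-3}{p-1}.\tag{2.2}$$

Let $V_p\subset\mathbb R^n$ be the restriction of $\mathcal V_p$ to the training inputs, and let $V=\bigcup_pV_p$. Write $P_p$ and $P_\infty$ for the orthogonal projections onto $V_p$ and $V$. By Lemma A.1, $V$ contains every output vector of the network.

An input $x$ is *identified at order $p$* if every element of $\mathcal V_p$ that vanishes at the training inputs also vanishes at $x$. Training inputs are always identified. All inputs are identified when the design has full rank for $\mathcal V_p$. At an identified input, all least-squares fits of the data in $\mathcal V_p$ have the same value, which we denote by $m_p(x)$.

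### 2.4 Global Minimizers

The following elementary fact, proved in Appendix A.3, is our benchmark.

**Proposition 2.1.** *Let $T=\tau/M^c$ with $1/2<c<1$. Then*

$$\inf\mathcal F_T\to\frac{|y-P_\infty y|^2+\operatorname{tr}\Omega}{2\sigma^2}.$$

*Moreover, uniformly in $\boldsymbol\omega$,*

$$\mathcal F_T(\boldsymbol\omega)-\inf\mathcal F_T\ge\frac{|\bar f(\boldsymbol\omega)-P_\infty y|^2}{2\sigma^2}-o(1).$$

Throughout this range of $c$, the mean of a global minimizer therefore tends to the best possible fit $P_\infty y$.

## 3 Stochastic Gradient Training

### 3.1 The Algorithm

At iteration $k$, draw fresh weights according to (2.1). Let $\hat f^k\in\mathbb R^n$ be the sampled network output. Let $X_m^k\in\mathbb R^{n\times2N}$ be the derivative of $\psi(\theta_m)$ with respect to $\omega_m$, with $\xi_m$ held fixed. Bayes by Backprop, with the KL term evaluated in closed form, is the iteration

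$$\omega_m^{k+1}=\omega_m^k-\gamma T\,\nabla\mathrm{KL}(\omega_m^k)+\frac{\gamma}{\sigma^2\sqrt M}(X_m^k)^\top(y-\hat f^k).\tag{3.1}$$

Its increment is an unbiased estimate of $-\gamma\nabla\mathcal F_T$.

### 3.2 Phase Transitions

A heuristic calculation locates the transitions. Each iteration contracts a neuron toward the prior by a factor $1-\gamma T$ and adds noise with variance of order $\gamma^2/M$. The neurons should therefore settle at a distance

$$\varepsilon\asymp\sqrt{\frac{\gamma}{MT}}$$

from the prior. At this scale, features of order $j$ contribute eigenvalues of size $\varepsilon^{2(j-1)}$ to the tangent kernel of $\bar f$. The KL term acts as a ridge penalty of size $T$, so these features should be fitted when $\varepsilon^{2(j-1)}\gg T$. For $\gamma$ of order one, this means $c>1-1/j$.

**Theorem 3.1.** *Let $p\ge1$ be an integer, and let $T=\tau/M^c$ with $\tau>0$ and*

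$$1-\frac1p<c<1-\frac1{p+1}.$$

*Run (3.1) with step size $\gamma=\gamma_0M^{-\nu}$ from independent initial values $\omega_m^0\sim\mathcal N(0,M^{-2\beta}I)$, where*

$$\gamma_0>0,\qquad 0<\nu<c-\Bigl(1-\frac1p\Bigr),\qquad 0<\beta<\frac{1-c}2 .$$

*If $\mathcal V_1=\{0\}$, the value $\nu=0$ is also allowed. There is $\delta>0$ such that, for all large $M$, the following holds on an event of probability at least $1-\exp(-M^\delta)$, simultaneously for all iterations*

$$\frac{\log M}{\gamma T}\le k\le\exp(M^\delta).\tag{3.2}$$

1. *We have $|\bar f(\boldsymbol\omega^k)-P_py|\le M^{-\delta}$ and $\max_m|\omega_m^k|\le M^{-\delta}$.*
2. *On any fixed finite set of inputs identified at order $p$, the law of $f_\theta$ under $\boldsymbol\omega^k$ converges weakly, as $M\to\infty$ and uniformly in $k$, to the Gaussian law with mean $m_p$ and covariance $\Omega$.*

The proof is in Appendix B. The exponents $\nu$ and $\beta$ can be arbitrarily small, and the limit does not depend on $\tau,\gamma_0,\nu$ or $\beta$. Combining the theorem with Proposition 2.1 gives the following.

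**Corollary 3.1.** *Under the assumptions of Theorem 3.1 with $p\ge2$, on the same event and uniformly over (3.2),*

$$\mathcal F_T(\boldsymbol\omega^k)-\inf\mathcal F_T\ge\frac{|P_\infty y-P_py|^2}{2\sigma^2}-o(1).$$

*If $\dim V$ exceeds the bound (2.2), the leading term is positive for Lebesgue-almost every $y$.*

The phases can be computed explicitly for standard neurons (Appendix C).

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following holds.*

1. *Let $\Phi(a,x)=a^\top x/\sqrt d$, with training inputs spanning $\mathbb R^d$. The limit is the prior for $c<1/2$. For $c>1/2$ it has the ordinary least-squares mean and the prior covariance.*
2. *Let the inputs be distinct points of $\{-1,1\}^d$, and let $\Phi(a,x)=\varphi\bigl((a_0+\sum_ia_ix_i)/\sqrt{d+1}\bigr)$. For $\varphi=\tanh$ or ReLU and $p\ge2$, the limiting mean is the least-squares polynomial of degree at most $s_p$. Here $s_p$ is the largest integer below $p$ in $\{1,3,5,\ldots\}$ for tanh, and in $\{1,2,4,6,\ldots\}$ for ReLU. In both cases $P_\infty y=y$.*
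3. *In the setting of item 2, let the design be the whole cube and let the label be the product of the first $s$ coordinates. If $c<s/(s+1)$, the limit is the prior. If $c>s/(s+1)$, the limiting mean equals the label, provided that $s$ is odd for tanh, or even for ReLU.*

Item 1 agrees with cases 1 and 3 of Theorem 3.1 of Zhang and Randrianarisoa (2026), without their whitening assumption. A linear neuron has no features beyond order two, so the later transitions cannot appear in their model. Table 1 summarizes item 2.

**Table 1.** Degree of the polynomial regression computed by training, on binary inputs.

| Exponent | tanh | ReLU | Mean of a global minimizer |
|---|---|---|---|
| $1/2<c<2/3$ | 1 | 1 | Interpolates |
| $2/3<c<3/4$ | 1 | 2 | Interpolates |
| $3/4<c<4/5$ | 3 | 2 | Interpolates |
| $4/5<c<5/6$ | 3 | 4 | Interpolates |
| $5/6<c<6/7$ | 5 | 4 | Interpolates |

## 4 Discussion

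The interval $1/2<c<1$ is one phase for the optimal fit, but training divides it into infinitely many. A given dataset sees finitely many of them, since $V_p=V$ for large $p$. In each phase, the trained mean is a linear regression whose dimension is bounded independently of the width and the sample size. This gives an algorithmic argument for temperatures close to $1/M$: fitting every dataset requires exponents approaching $1$, although any $c\in(1/2,1)$ suffices for the minimizer.

The theorem does not cover the critical exponents, $c\ge1$, or the limit $k\to\infty$ at fixed width. Our value of $\delta$ is small, and we have not tested numerically how large the width must be to separate the higher phases. The proof uses the parameterization (2.1) and an initialization whose spread tends to zero. Initializations of order one, decaying step sizes, adaptive optimizers and fully connected deep networks remain to be studied.

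## A Supplementary Material for Section 2

### A.1 Expansion of a Neuron Around the Prior

**Lemma A.1.** *The space $V$ equals both $\operatorname{span}_\omega g(\omega)$ and $\operatorname{span}_\theta\psi(\theta)$, and $\Omega$ is positive definite on $V$.*

*Proof.* Clearly $V\subset\operatorname{span}g\subset\operatorname{span}\psi$. The derivatives of $g$ in $\mu$ at $0$ are the Hermite coefficients of $\psi$. Hence, if $t\perp V$, the continuous function $\langle t,\psi\rangle$ has no nonzero Hermite coefficient and vanishes identically. This proves the equalities. The last claim follows from $t^\top\Omega t=\mathbb E_0\langle t,\psi\rangle^2$. ∎

Fix $J\ge p$ with $V_J=V$, and put $\Pi_j=P_j-P_{j-1}$. Let $\hat g_j$ be the homogeneous Taylor term of degree $j$ of $\Pi_jg$. For $0<\ell\le1$, define

$$\hat g=\sum_{j=1}^J\hat g_j,\qquad D=\sum_{j=1}^J\ell^{j-1}\Pi_j ,$$

where $D$ is an invertible operator on $V$. The Taylor terms of $\Pi_jg$ of degree below $j$ vanish. Taylor's theorem therefore gives, for $0\le i\le3$ and $|\omega|\le1$,

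$$\bigl|\ell^{i-1}D^{-1}\nabla^ig(\omega)-(\nabla^i\hat g)(\omega/\ell)\bigr|\le C\ell\,(1+|\omega|/\ell)^{J+1}.\tag{A.1}$$

### A.2 The Gradient Noise

The sampled derivative acts on a direction $v=(v_\mu,v_\rho)$ by

$$Xv=\nabla\psi(\theta)\bigl(v_\mu+v_\rho\odot(\theta-\mu)/\sqrt2\bigr)\in V,\tag{A.2}$$

and $\mathbb E_\omega X=\nabla g(\omega)$. Set $Y=X-\nabla g(\omega)$. The second moments of $Y$ and $\psi$ are smooth in $\omega$. For an operator $A$ on $V$, define

$$\mathcal C(A)=\mathbb E_0[Y^\top AY].$$

Let $S$ be the reflection of $\mathbb R^{2N}$ that changes the sign of $\mu_b$. At $\omega=0$, changing the sign of $b$ turns $X$ into $-XS$ and $Y$ into $-YS$. Also $g\circ S=-g$. Thus

$$\hat g\circ S=-\hat g,\qquad S\,\mathcal C(A)\,S=\mathcal C(A).\tag{A.3}$$

The matrix $\mathcal C(\Omega)$ can be singular, for example because of the rescaling symmetry of a ReLU neuron. The next lemma shows that the noise still excites every feature.

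**Lemma A.2.** *Suppose that $\Sigma$ dominates a positive multiple of $\mathcal C(\Omega)$, and let $Z\sim\mathcal N(0,\Sigma)$. Then $\Theta(\Sigma)=\mathbb E[\nabla\hat g(Z)\nabla\hat g(Z)^\top]$ is positive definite on $V$.*

*Proof.* Let $v\in\ker\mathcal C(\Omega)$. By Lemma A.1, $Yv=0$ almost surely at $\omega=0$. By (A.2),

$$\nabla\psi(\theta)\bigl(v_\mu+v_\rho\odot\theta/\sqrt2\bigr)=\nabla g(0)v\quad\text{for almost every }\theta .$$

Take expectations at a general $\omega$ and use (A.2) again. This gives

$$\nabla g(\omega)\bigl(v+(v_\rho\odot\mu/\sqrt2,\,0)\bigr)=\nabla g(0)v\in V_1 .$$

For $j\ge2$, applying $\Pi_j$ and comparing terms of degree $j-1$ yields $\nabla\hat g_j(\omega)v=0$. Since $\nabla\hat g_1$ is constant, $\nabla\hat g$ is invariant under translations by $\ker\mathcal C(\Omega)$.

Suppose now that $t\in V$ and $t^\top\Theta(\Sigma)t=0$. Then $\nabla\hat g^\top t$ vanishes on the range of $\Sigma$, which contains $(\ker\mathcal C(\Omega))^\perp$. By translation invariance it vanishes everywhere, so each homogeneous polynomial $\langle t,\hat g_j\rangle$ is zero. Hence $\Pi_jt$ is orthogonal to the Taylor coefficients of $g$ of order $j$. It is also orthogonal to $V_{j-1}$ and belongs to $V_j$. Thus $\Pi_jt=0$ for every $j$. ∎

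### A.3 Proof of Proposition 2.1

Let $v(\omega)=\operatorname{tr}\operatorname{Cov}_\omega(\psi)$. Since $\bar f\in V$ and the neurons are independent,

$$2\sigma^2\mathcal F_T=|y-P_\infty y|^2+|P_\infty y-\bar f|^2+\frac1M\sum_m\bigl[v(\omega_m)+2\sigma^2MT\,\mathrm{KL}(\omega_m)\bigr].$$

The function $v$ is continuous and nonnegative, and KL is bounded away from zero outside each neighbourhood of $0$. As $MT\to\infty$, the infimum of the bracket tends to $v(0)=\operatorname{tr}\Omega$.

For a matching upper bound, use Lemma A.1 to write $P_\infty y$ as a finite sum $\sum_it_ig(\omega^{(i)})$. Applying $S$ where necessary, we may assume $t_i\ge0$. Place $\lfloor t_i\sqrt M\rfloor$ neurons at $\omega^{(i)}$ and all others at $0$. Then $\bar f\to P_\infty y$, and the average of the brackets is $\operatorname{tr}\Omega+O(M^{-1/2}+T\sqrt M)$. Since $c>1/2$, both claims follow. ∎

## B Proof of Theorem 3.1

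We write each neuron as the sum of three terms: a free process driven by the gradient noise, a corrector for the noise common to all neurons, and a displacement caused by the data. The corrector is in the spirit of averaging theory (Kushner, 1984). The displacement is shown to be small relative to the free process, as in lazy training (Chizat et al., 2019), except that here the reference configuration moves and its kernel degenerates.

### B.1 Scales and Conventions

Replacing $(\gamma,T)$ by $(\gamma/\sigma^2,T\sigma^2)$, we assume $\sigma=1$. By (A.2), replacing $y$ by $P_\infty y$ does not change the iteration, so we assume $y\in V$. Put

$$\eta=\frac1{MT},\quad h=\gamma T,\quad \varepsilon=\sqrt{\gamma\eta},\quad \varepsilon_0=M^{-\beta},\quad \ell_k=\varepsilon+(1-h)^k\varepsilon_0 .$$

We often use the identities $\gamma/\sqrt M=\varepsilon\sqrt h$ and $\sqrt{\gamma/M}=\varepsilon\sqrt T$. At iteration $k$, the operator $D$ is formed with $\ell=\ell_k$.

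Fix $\alpha=M^{-\delta_1}$, with $\delta_1>0$ so small that, for large $M$,

$$\max\Bigl\{\varepsilon_0,\ \frac{\sqrt\eta}{\varepsilon_0},\ \sqrt{\frac\eta\gamma},\ T^{1/4},\ \gamma\|D\|^2,\ \frac1{\sqrt M\varepsilon^p},\ \frac{(\sqrt\eta/\alpha)^{p-1}}{T\sqrt M}\Bigr\}\le\alpha .\tag{B.1}$$

This is possible for the following reasons.

- The first two terms use the bounds on $\beta$, and the fourth uses $c>0$.
- The third uses $\nu<1/p-(1-c)<1-c$.
- The fifth uses either $\nu>0$, or $\|D\|\le\ell$ when $\mathcal V_1=\{0\}$.
- The sixth uses $p(1-c+\nu)<1$.
- The last equals $\alpha^{1-p}(\eta^p/T)^{1/2}$ and uses $c<p/(p+1)$.

In particular, $\ell$, $\sqrt\eta$, $h^{1/4}$ and $M^{-1/2}$ are at most $C\alpha$, and $M^{-1/2}\le\varepsilon\le\varepsilon_0$.

Let $\kappa=\alpha^{1/3}$ and $L=M^{\delta_2}$. **In this appendix, $A\lesssim B$ and $A=O(B)$ mean $|A|\le L^CB$.** Constants $C$ do not depend on $M$, $k$ or $\delta_2$. Only finitely many occur, and $\delta_2>0$ is chosen last, so that $L^{C+1}\kappa\to0$ for each of them.

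Set $\vartheta=(1-h)^{1-1/L}\ge1-h$. For $l\le k$,

$$\frac{\ell_l}{\ell_k}\le\min\{(1-h)^{-(k-l)},M\}\le M^{2/L}(1-h)^{-(1-2/L)(k-l)} .$$

Since $M^{2/L}\le2$ for large $M$, it follows that, for fixed $j\ge1$,

$$\vartheta^{k-l}\ell_l\le2e^{-h(k-l)/L}\ell_k,\qquad \sum_{l<k}h\,\vartheta^{j(k-1-l)}\ell_l^j\le CL\,\ell_k^j .\tag{B.2}$$

Say that a random vector has *scale $s$* if its $L^q$ norm is at most $q^Cs$ for all $q\ge2$. For martingale differences $d_i$, the inequalities of Burkholder (1973) and Minkowski give

$$\Bigl\|\sum_id_i\Bigr\|_q\le Cq\Bigl(\sum_i\|d_i\|_q^2\Bigr)^{1/2}.$$

Thus differences of scales $s_i$ have a sum of scale $(\sum_is_i^2)^{1/2}$. By Markov's inequality with $q=L$, a vector of scale $s$ is $O(s)$ outside an event of probability $e^{-L}$.

We apply this fact, conditionally on the past where appropriate, at most $M^C$ times for each $k\le e^{L/4}$. All increments are stopped at the time $k_*$ defined below. The resulting bounds hold together with probability at least $1-e^{-L/2}$, and we work on that event.

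### B.2 Decomposition of the Iterates

We omit the index $k$, mark the next iterate by $+$, and write $\operatorname{avg}$ for $M^{-1}\sum_m$. Define

$$\zeta=\hat f-\bar f(\boldsymbol\omega),\qquad r=y-\bar f(\boldsymbol\omega),\qquad \hat r=r-\zeta .$$

The iteration becomes

$$\omega_m^+=\omega_m-h\nabla\mathrm{KL}(\omega_m)+\frac\gamma{\sqrt M}Y_m^\top\hat r+\frac\gamma{\sqrt M}\nabla g(\omega_m)^\top\hat r .\tag{B.3}$$

Start from $\Lambda=0\in V$ and $w_m=\omega_m^0$. Given $\Lambda$, let $u_m$ be the unique solution within distance $\ell$ of $\omega_m$ of

$$\omega_m=\Psi_\Lambda(u_m),\qquad \Psi_\Lambda(u)=u+M^{-1/2}\nabla g(u)^\top\Lambda .$$

Then define

$$\begin{aligned}K&=\operatorname{avg}\nabla g(u_m)\nabla g(u_m)^\top,&\Lambda^+&=\Lambda-\gamma(K+T^{3/4}I)\Lambda-\gamma\zeta,\\ n_m&=\frac\gamma{\sqrt M}\nabla\Psi_\Lambda(u_m)^{-1}Y_m^\top\hat r,&w_m^+&=(1-h)w_m+n_m .\end{aligned}\tag{B.4}$$

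The free process is $w_m$, the corrector is $\omega_m-u_m$, and the displacement is $\Delta_m=u_m-w_m$. We write $\|\Delta\|^2=\sum_m|\Delta_m|^2$.

For a constant $C_1$ to be fixed below, let $k_*$ be the first iteration at which the construction is undefined or one of the following bounds fails:

$$\max_m|w_m|\le L^{C_1}\ell,\quad |D\Lambda|\le L^{C_1}\sqrt\gamma,\quad \max_m|\Delta_m|\le\kappa\ell,\quad |y-\bar f(\mathbf u)|\le|y|+\frac{\kappa\ell}{\sqrt\eta}.\tag{B.5}$$

We shall prove that the construction is defined and (B.5) holds at every $k\le\min(k_*,e^{L/4})$. This forces $k_*>e^{L/4}$.

Consider an iteration before $k_*$. On balls of radius $O(\ell)$, the derivatives of $g$ are bounded, and (A.1) gives $D^{-1}\nabla^ig=O(\ell^{1-i})$. Hence $u_m$ and $\omega_m$ are $O(\ell)$, and

$$\begin{gathered}\omega_m-u_m=O(\varepsilon\sqrt T),\qquad \nabla\Psi_\Lambda=I+O(\sqrt T),\qquad D^{-1}KD^{-1}=O(1),\\ \bar f(\boldsymbol\omega)=\bar f(\mathbf u)+K\Lambda+O(\gamma/\sqrt M),\qquad K\Lambda=O(\sqrt\alpha),\qquad \gamma K=O(\alpha).\end{gathered}\tag{B.6}$$

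The last bound in (B.5) now implies

$$\varepsilon|r|\le C(\varepsilon+\kappa\ell).\tag{B.7}$$

Conditionally on the past, $\zeta$ and $Y_m$ therefore have scale $C$, the residual $\hat r$ has scale $C\ell/\varepsilon$, and $n_m$ has scale $C\sqrt h\,\ell$. These scales do not involve $C_1$.

From $|\Lambda^+|\le(1-\gamma T^{3/4})|\Lambda|+\gamma|\zeta|$ we obtain

$$T^{3/4}\Lambda=O(1),\qquad \Lambda^+-\Lambda=O(\gamma).\tag{B.8}$$

Thus $D\Lambda^+=O(\sqrt\gamma)$, while (B.3) gives $\omega_m^+=O(\ell)$. The map $u\mapsto\omega_m^+-M^{-1/2}\nabla g(u)^\top\Lambda^+$ is then a contraction of the ball of radius $\ell^+$ around $\omega_m^+$. The construction is therefore defined up to and including $k_*$.

**Lemma B.1.** *Before $k_*$, we have $u_m^+-u_m=O(\sqrt h\,\ell)$. With $\tilde r=y-\bar f(\mathbf u)$,*

$$u_m^+-u_m=-hu_m+n_m+\frac\gamma{\sqrt M}\nabla g(u_m)^\top\tilde r+O\Bigl(\alpha h\ell+\frac{\alpha\gamma}{\sqrt M}|D\tilde r|\Bigr).$$

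*Proof.* Put

$$v_m=\Psi_{\Lambda^+}(u_m^+)-\Psi_{\Lambda^+}(u_m)=\omega_m^+-\omega_m-M^{-1/2}\nabla g(u_m)^\top(\Lambda^+-\Lambda).$$

In (B.3), replacing $h\nabla\mathrm{KL}(\omega_m)$ by $hu_m$ costs $O(h\ell^2+h\varepsilon\sqrt T)$. Replacing $\nabla g(\omega_m)$ by $\nabla g(u_m)$ costs $O(\sqrt h\,\ell\cdot\varepsilon\sqrt T)=O(h\ell\sqrt\eta)$. By (B.4) and (B.6), the common noise $\zeta$ cancels in

$$\gamma\hat r-(\Lambda^+-\Lambda)=\gamma\bigl(\tilde r+T^{3/4}\Lambda+O(\gamma/\sqrt M)\bigr).$$

After multiplication by $M^{-1/2}\nabla g(u_m)^\top$, the last two terms contribute $O(h\varepsilon T^{1/4})$ and $O(h\varepsilon^2)$. Consequently,

$$v_m=-hu_m+\frac\gamma{\sqrt M}Y_m^\top\hat r+\frac\gamma{\sqrt M}\nabla g(u_m)^\top\tilde r+O(\alpha h\ell).$$

Since $\tilde r=O(\ell/\varepsilon)$, we have $v_m=O(\sqrt h\,\ell)$. The same bound holds for $u_m^+-u_m$, because $\nabla\Psi_{\Lambda^+}=I+O(\sqrt T)$.

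On the segment from $u_m$ to $u_m^+$, the matrix $\nabla\Psi_{\Lambda^+}$ differs from $\nabla\Psi_\Lambda(u_m)$ by

$$O\bigl(M^{-1/2}|\Lambda^+-\Lambda|+M^{-1/2}|D\Lambda|\,\ell^{-2}\sqrt h\,\ell\bigr)=O\bigl(\sqrt h(\varepsilon+\sqrt T)\bigr).$$

Thus $\nabla\Psi_\Lambda(u_m)(u_m^+-u_m)=v_m+O(\alpha h\ell)$. Multiplying by $\nabla\Psi_\Lambda(u_m)^{-1}=I+O(\sqrt T)$ proves the claim. ∎

### B.3 The Free Process

The conditional mean of $n_m$ is $-\gamma M^{-1}\nabla\Psi_\Lambda(u_m)^{-1}\mathbb E_{\omega_m}[Y^\top\psi]$. Its norm is at most $Ch\eta\le Ch\ell$. The centred part of $n_m$ has scale $C\sqrt h\,\ell$. Summing the recursion for $w_m$ and using (B.2) gives $|w_m|\le L^C\ell$ up to and including $k_*$, with $C$ independent of $C_1$. This is the first bound in (B.5), provided that $C_1$ is large enough.

Next, let $A_m$ and $B_m$ be linear and bilinear forms of norm $O(1)$ that are determined by the past. Before $k_*$,

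$$\begin{aligned}\operatorname{avg}A_mn_m&=O(\alpha h\ell),\\ \operatorname{avg}B_m[n_m,n_m]&=h\varepsilon^2\operatorname{avg}\langle B_m,\mathcal C(\hat r\hat r^\top)\rangle+O(\alpha h\ell^2).\end{aligned}\tag{B.9}$$

To see this, regard the left sides as a linear and a quadratic form in $\gamma M^{-1/2}\hat r=O(\sqrt h\,\ell)$. Their coefficients are averages of conditionally independent terms, so they lie within $O(M^{-1/2})$ of their conditional means. This step needs no independence between $\hat r$ and the $Y_m$. In the first line the means vanish, and $\sqrt{h/M}=h\sqrt{\eta/\gamma}\le\alpha h$. In the second line, replacing $\nabla\Psi_\Lambda$ by $I$ and $\omega_m$ by $0$ changes the means by $O(\sqrt T+\ell)$. We use (B.9) for a bounded number of families of forms at each iteration.

**Lemma B.2.** *There is a constant $\lambda>0$, independent of $C_1$, such that the following holds before $k_*$.*

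1. *Every polynomial $Q$ of degree at most $2J$, with coefficients $O(1)$ and $Q\circ S=-Q$, satisfies $\operatorname{avg}Q(w_m/\ell)=O(\alpha)$.*
2. *We have $\lambda D^2\preceq K\preceq\lambda^{-1}D^2$.*
3. *If $h|l-l'|\le2LT^{1/4}$, then $D_l^{-1}(K_l-K_{l'})D_l^{-1}=O(\kappa)$.*

*Proof.* Define, along each trajectory,

$$\Sigma_0=\varepsilon_0^2I,\qquad \Sigma^+=(1-h)^2\Sigma+h\varepsilon^2\mathcal C(\hat r\hat r^\top).$$

By (B.2) and (A.3), $\Sigma=O(\ell^2)$ and $S\Sigma S=\Sigma$.

Let $W_j=\operatorname{avg}w_m^{\otimes j}$ for $j\le2J$. Expand $((1-h)w_m+n_m)^{\otimes j}$. Terms with at least three factors $n_m$ are $O(h^{3/2}\ell^j)$, and (B.9) applies to those with one or two. Hence

$$W_j^+=(1-h)^jW_j+\binom j2h\varepsilon^2\operatorname{Sym}\bigl(\mathcal C(\hat r\hat r^\top)\otimes W_{j-2}\bigr)+O(\alpha h\ell^j),$$

where the middle term is absent for $j=1$. The moment tensors of $\mathcal N(0,\Sigma)$ satisfy the same recursion. Let $E_j$ be the difference between the two tensors. Then $E_0=0$, initially $E_j=O(M^{-1/2}\varepsilon_0^j)$, and

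$$|E_j^+|\le(1-h)^j|E_j|+O(h\ell^2|E_{j-2}|+\alpha h\ell^j).$$

Induction on $j$ and (B.2) give $E_j=O(\alpha\ell^j)$. Since $\mathcal N(0,\Sigma)$ is invariant under $S$, this proves item 1 for all such polynomials simultaneously.

Define $\bar\Sigma$ in the same way as $\Sigma$, with $rr^\top+\Omega$ in place of $\hat r\hat r^\top$. The conditional mean of $\hat r\hat r^\top$ is $rr^\top+\Omega+O(\ell)$, and the centred part of $h\varepsilon^2\mathcal C(\hat r\hat r^\top)$ has scale $Ch\ell^2$. The martingale bound and (B.2) give $\Sigma-\bar\Sigma=O(\alpha\ell^2)$. Moreover,

$$C^{-1}\mathcal C(\Omega)\preceq\bar\Sigma/\ell^2\preceq CI .\tag{B.10}$$

The upper bound follows from (B.7), (B.2) and $L\kappa^2\le1$. The lower bound follows from $\varepsilon_0\ge\varepsilon$ and

$$\bar\Sigma_k\succeq(1-h)^{2k}\varepsilon_0^2I+\tfrac12\varepsilon^2\bigl(1-(1-h)^{2k}\bigr)\mathcal C(\Omega).$$

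By (A.1), the bound $|\Delta_m|\le\kappa\ell$ and the moment comparison,

$$D^{-1}KD^{-1}=\Theta(\bar\Sigma/\ell^2)+O(\kappa).$$

The map $\Theta$ is polynomial. By Lemma A.2, its values are positive definite on the compact set (B.10). This proves item 2. Finally, $\bar\Sigma/\ell^2$ and $\log\ell$ change by $O(h)$ per iteration, which gives item 3. ∎

### B.4 The Corrector

We now prove the second bound in (B.5). Fix $1\le k\le k_*$, and let

$$k'=\max\bigl(0,\,k-\lceil L/(\gamma T^{3/4})\rceil\bigr),\qquad \bar K=K_{k'}+T^{3/4}I .$$

Then $0\prec\gamma\bar K\preceq I$. On $[k',k]$ the operators $D_l$ are comparable up to a factor $2$, and $D_l^2\preceq C\bar K$. By (B.4),

$$\Lambda_k=(I-\gamma\bar K)^{k-k'}\Lambda_{k'}-\sum_{l=k'}^{k-1}\gamma(I-\gamma\bar K)^{k-1-l}\bigl[\zeta_l+(K_l-K_{k'})\Lambda_l\bigr].$$

Summing a geometric series for each eigenvalue gives

$$\sum_{i\ge0}\gamma\|\bar K(I-\gamma\bar K)^i\|\le n .\tag{B.11}$$

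Multiply the formula for $\Lambda_k$ by $\bar K^{1/2}$ and consider its three parts.

- The initial term vanishes if $k'=0$. Otherwise it is $O(e^{-L}T^{-3/4})$, by (B.8).
- Conditionally on the past at $k'$, the terms in $\zeta_l$ are martingale differences. By (B.11), their sum has scale $C\sqrt\gamma$.
- By Lemma B.2, $\bar K^{-1/2}(K_l-K_{k'})\Lambda_l=O(\kappa\sqrt\gamma)$. By (B.11), the remaining sum is $O(\kappa\sqrt\gamma)$.

For large $M$, the first and third parts are each at most $\sqrt\gamma$. Hence $|D_k\Lambda_k|\le L^C\sqrt\gamma$, with $C$ independent of $C_1$. We fix $C_1$ larger than this exponent and the one at the start of Section B.3.

### B.5 The Displacement and the Residual

Let $k_1$ be the first iteration with $\ell_{k_1}\le\sqrt\eta/\alpha$. By (B.1), $1\le k_1<\infty$. We treat $k<k_1$ and $k\ge k_1$ as two stages, with targets $y'=y$ and $y'=P_py$ respectively. Put

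$$r'=y'-\bar f(\mathbf u),\qquad \Gamma=\frac{|Dr'|}T,\qquad G_m=\frac{\nabla g(u_m)^\top r'}{T\sqrt M},\qquad F=\alpha\ell\sqrt M .$$

Then $\sqrt M|G_m|\lesssim\Gamma$. In the first stage, the inequality $\ell>\sqrt\eta/\alpha$ gives

$$1/T\le F^2 .\tag{B.12}$$

In the second stage, the last two conditions in (B.1) give

$$|D^{-1}y'|\le\ell^{1-p}|y|\lesssim F,\qquad \frac{|D(y-y')|}T\le\frac{\ell^p|y|}T\lesssim F .\tag{B.13}$$

These two inequalities are what selects the order $p$.

**One step.** In both stages, Lemma B.1 yields

$$\Delta_m^+=(1-h)\Delta_m+hG_m+he_m,\qquad \sqrt M|e_m|\lesssim F+\alpha\Gamma .\tag{B.14}$$

We claim that, with $y'$ held fixed,

$$(r')^+=r'-\gamma Kr'+hDe',\qquad |e'|\lesssim\|\Delta\|+F+\alpha\Gamma .\tag{B.15}$$

To prove this, expand $\bar f(\mathbf u^+)-\bar f(\mathbf u)$ to second order in the increments $-hu_m+n_m+hG_m+he_m$. The terms linear in $hG_m$ sum to $\gamma Kr'$. Each of the following contributes $hD\,O(F+\alpha\Gamma)$:

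- the terms linear in $he_m$, by (B.14);
- the terms linear in $n_m$, by (B.9);
- the quadratic terms with at most one factor $n_m$, and the cubic remainder, since $u_m^+-u_m$ and $n_m$ are $O(\sqrt h\,\ell)$ and $D^{-1}\nabla^ig=O(\ell^{1-i})$.

It remains to treat the terms linear in $-hu_m$ and those quadratic in $n_m$. By (A.1) and (B.9), they sum to $h\ell\sqrt M\,D\bigl(\operatorname{avg}Q(u_m/\ell)+O(\alpha)\bigr)$, where

$$Q(z)=-\nabla\hat g(z)z+\frac{\varepsilon^2}{2\ell^2}\bigl\langle\nabla^2\hat g(z),\mathcal C(\hat r\hat r^\top)\bigr\rangle .$$

This polynomial has coefficients $O(1)$, and $Q\circ S=-Q$ by (A.3). Comparing $u_m$ with $w_m$ and applying Lemma B.2 gives

$$\operatorname{avg}Q(u_m/\ell)=O\bigl(\alpha+\|\Delta\|/(\ell\sqrt M)\bigr).$$

This proves (B.15).

**A Lyapunov function.** Expand $g(w_m)$ around $u_m$. Since $\sum_m|\Delta_m|^2\le\kappa\ell\sqrt M\|\Delta\|$,

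$$\sum_m\langle\Delta_m,G_m\rangle=\frac1T\langle r',\bar f(\mathbf u)-\bar f(\mathbf w)\rangle+O(\kappa\Gamma\|\Delta\|).$$

Here $\bar f(\mathbf u)=y'-r'$, and $D^{-1}\bar f(\mathbf w)=O(F)$ by (A.1) and item 1 of Lemma B.2. In the first stage, use $2\langle r',y'\rangle\le|r'|^2+|y|^2$ and (B.12). In the second, use $\langle r',y'\rangle\le T\Gamma|D^{-1}y'|$ and (B.13). In both cases,

$$\sum_m\langle\Delta_m,G_m\rangle\le-\frac{|r'|^2}{2T}+O(\kappa\Gamma\|\Delta\|+\Gamma F+F^2).$$

Squaring (B.14) therefore gives

$$\|\Delta^+\|^2\le(1-2h)\|\Delta\|^2-h\frac{|r'|^2}T+h\,O\bigl(\kappa\Gamma\|\Delta\|+F(\Gamma+\|\Delta\|+F)+h(\Gamma^2+\|\Delta\|^2)\bigr).$$

Next square (B.15), and use item 2 of Lemma B.2 together with $h^2\|D\|^2/T\le\alpha h$. We obtain

$$\frac{|(r')^+|^2}T\le\frac{|r'|^2}T-2\lambda h\Gamma^2+h\,O\bigl(\Gamma\|\Delta\|+\Gamma F+\alpha(\Gamma^2+\|\Delta\|^2+F^2)\bigr).$$

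Define

$$H=\|\Delta\|^2+\kappa|r'|^2/T .$$

Add the first inequality to $\kappa$ times the second. By Young's inequality and $h\lesssim\kappa\alpha$, the error terms are at most $\lambda\kappa h\Gamma^2+h\,O(\kappa\|\Delta\|^2+F^2/\kappa)$. Since $2\kappa\le1$ and $1-2h+L^C\kappa h\le1-2h+h/L\le\vartheta^2$, we conclude that

$$H^++\lambda\kappa h\Gamma^2\le\vartheta^2H+O(hF^2/\kappa).\tag{B.16}$$

**Iteration.** Suppose that a stage begins at $k_0$ with

$$H\lesssim F^2/\kappa,\qquad \sqrt M\max_m|\Delta_m|\lesssim F/\kappa .\tag{B.17}$$

Iterating (B.16) and using (B.2), we find, up to the end of that stage or to $k_*$,

$$H_k+\kappa\sum_{l=k_0}^{k-1}h\,\vartheta^{2(k-1-l)}\Gamma_l^2\lesssim F_k^2/\kappa .$$

Since $(1-h)/\vartheta\le e^{-h/L}$, the Cauchy-Schwarz inequality gives

$$\sum_{l=k_0}^{k-1}h(1-h)^{k-1-l}\Gamma_l\lesssim F_k/\kappa .$$

Summing (B.14) for each neuron now yields $\sqrt M\max_m|\Delta_m^k|\lesssim F_k/\kappa$. Thus (B.17) persists through the stage, with a larger exponent of $L$ that does not depend on $k$.

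At $k=0$ we have $\Delta=0$. Conditionally on everything except the signs of the means $\mu_b$, the vector $\bar f(\boldsymbol\omega^0)$ is a sum of independent centred terms of size $O(M^{-1/2})$. Hence $r'=O(1)$, and (B.17) follows from (B.12).

At $k_1$, the change of target increases $H$ to at most $2H+2\kappa|y|^2/T$. Since $\ell_{k_1}\ge(1-h)\sqrt\eta/\alpha$, we still have $1/T\lesssim F^2$ there. So (B.17) also holds at the start of the second stage.

Recalling that $\alpha=\kappa^3$, we have proved, up to and including $k_*$, that

$$\max_m|\Delta_m|\lesssim\kappa^2\ell,\qquad |r'|\lesssim\kappa^2\ell/\sqrt\eta .\tag{B.18}$$

As $L^C\kappa\to0$ and $|y-y'|\le|y|$, these imply the last two bounds in (B.5). Therefore $k_*>e^{L/4}$.

### B.6 Conclusion

Let $h^{-1}\log M\le k\le e^{L/4}$. Then $\ell_k\le2\varepsilon$ and $k\ge k_1$. By (B.5), (B.6) and (B.18),

$$\max_m|\omega_m^k|\lesssim\varepsilon,\qquad |\bar f(\boldsymbol\omega^k)-P_py|\lesssim\kappa^2+\sqrt\alpha .$$

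Item 1 and the probability bound follow by taking $\delta>0$ small enough.

Let $x$ be identified at order $p$. There is $t\in\mathbb R^n$ such that $v(x)=\sum_it_iv(x_i)$ for all $v\in\mathcal V_p$. The function $g(\omega,x)-\langle t,g(\omega)\rangle$ then has no Taylor terms of order at most $p$. By the last condition in (B.1),

$$|\bar f(\boldsymbol\omega^k,x)-\langle t,\bar f(\boldsymbol\omega^k)\rangle|\lesssim\sqrt M\varepsilon^{p+1}\lesssim\frac{\eta^{(p-1)/2}}{T\sqrt M}\le\alpha .$$

Since $\langle t,P_py\rangle=m_p(x)$, the predictive mean at $x$ tends to $m_p(x)$, uniformly in $k$.

On any fixed finite set of inputs, the centred output is $M^{-1/2}$ times a sum of independent vectors. Their third moments are bounded, and their covariances tend uniformly to $\Omega$ because $\max_m|\omega_m^k|\to0$. Lyapunov's central limit theorem therefore applies along every sequence of iterations in (3.2), which proves item 2. ∎

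## C Proof of Corollary 3.2

For item 1, $g(\omega,x)=\mu_b\mu_a^\top x/\sqrt d$. Thus $\mathcal V_1=\{0\}$, and $\mathcal V_p$ is the space of linear functions for $p\ge2$. All inputs are identified.

For item 2, the pre-activation has law $\mathcal N(t,v)$, where

$$t=\frac{\mu_0+\sum_i\mu_ix_i}{\sqrt{d+1}},\qquad v=\frac1{d+1}\sum_{i=0}^de^{\sqrt2\rho_i}.$$

The variance $v$ does not depend on $x$. Let $\hat\varphi_i=\mathbb E[\varphi(Z)\mathrm{He}_i(Z)]$ for $Z\sim\mathcal N(0,1)$. By the heat equation, the Taylor series of $g$ in $(t,v)$ is

$$\mu_b\sum_{i,j\ge0}\hat\varphi_{i+2j}\frac{t^i(v-1)^j}{2^j\,i!\,j!}.$$

Only terms with $i+j\le p-1$ contribute to $\mathcal V_p$. The coefficients of $t^i$, as a polynomial in $\mu$, span the polynomials of degree at most $i$ on the cube.

For ReLU, $\hat\varphi_0$ and $\hat\varphi_1$ are positive. For $i\ge2$, $\hat\varphi_i=\mathrm{He}_{i-2}(0)/\sqrt{2\pi}$, which is nonzero exactly when $i$ is even. For tanh, the even coefficients vanish. Its derivative $\operatorname{sech}^2$ is the Fourier transform of a positive function $\chi$, so

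$$\hat\varphi_{2j+1}=(-1)^j\int z^{2j}e^{-z^2/2}\chi(z)\,dz\ne0 .$$

In both cases $s_p$ is the largest $i\le p-1$ with $\hat\varphi_i\neq0$, and $s_p\ge p-2$. The terms with $j=0$ generate all polynomials of degree at most $s_p$. The terms with $j\ge1$ have $i\le p-2$ and add nothing. Taking $p$ large gives all functions on the cube, so $V=\mathbb R^n$.

For item 3, the label is orthogonal on the cube to every polynomial of degree below $s$. If $c<s/(s+1)$, then $p\le s$. The expansion shows that $\mathcal V_p$ consists of polynomials of degree below $p$, so $P_py=0$. If $c>s/(s+1)$, then $p\ge s+1$. The stated parity of $s$ then gives $s_p\ge s$, so $P_py=y$. ∎
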